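# Entanglement thresholds for pure Nash equilibria in finite quantum extensions of 2×2 games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one finite set of unitary strategies per player, containing the two classical strategies and independent of the payoffs, gives every 2×2 game a pure Nash equilibrium in the Eisert–Wilkens–Lewenstein scheme. For an entanglement angle $\gamma\in[0,\pi/2]$, such an extension exists if and only if $\gamma\ge\pi/4$. An extension giving a dense set of games a *strict* equilibrium exists if and only if $0<\cos\gamma<(\sqrt5-1)/2$, which excludes maximal entanglement. Every extension with this stronger property contains an isomorphism-invariant four-strategy extension with the same property. For a common strategy set satisfying the permissibility criterion of Frąckiewicz, Gorczyca-Goraj and Szopa, pure equilibria can be guaranteed exactly when $\gamma=\pi/4$ or $\sin\gamma\ge(\sqrt{17}-1)/4$. We find the least size of such a set at each of these angles.

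## 1 Introduction

The Eisert–Wilkens–Lewenstein (EWL) scheme [1] enlarges a 2×2 game by letting the players apply unitary operations to an entangled pair of qubits. Mixed Nash equilibria always exist [2] and have been analysed in detail at maximal entanglement [3]. A pure Nash equilibrium (NE) is less dependable. If all of $\mathsf{SU}(2)$ is allowed, the maximally entangled Prisoner's Dilemma (PD) has none [4]. Du et al. [5] found the payoff-dependent level of entanglement at which its pure equilibria disappear.

A different approach adds only finitely many unitary strategies and requires isomorphic classical games to have isomorphic extensions. Such extensions were constructed at maximal entanglement with three strategies in [6] and with four in [7]. Frąckiewicz, Gorczyca-Goraj, Grzanka, Nowakowska and Szopa [8] then studied the pure NE of the PD in the classes $A$–$E$ of [7]. In class $D_2$ no PD has a pure NE, whereas in class $B$ every PD has one. The reason in class $B$ has nothing to do with the PD: the added rows and columns are constant, as in one of the matrices of [6].

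This suggests a question about the extension itself. *When does a single finite extension give every 2×2 game a pure NE, and can it do so without relying on ties?* For game forms with deterministic outcomes, the first property is the Nash-solvability studied by Gurvich [9, 10], whose term we borrow. Finiteness is essential, because the continuum of operators $U(\theta,0,0)$ reproduces the classical mixed strategies, to which Nash's theorem [11] applies. We are not aware of earlier work on this question for finite quantum extensions.

We answer it at every level of entanglement. The two main thresholds hold for arbitrary finite extensions, with no assumption of symmetry or invariance. Invariant four-strategy extensions appear instead as a conclusion: one of them lies inside every finite extension that provides strict equilibria for a dense set of games.

Section 2 gives the definitions and outcome formulas. Section 3 reduces the problem to a game with outcomes in a plane. Section 4 treats, in turn, existence, strictness, permissible extensions and the classes $A$–$E$. Section 5 concludes.

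## 2 Preliminaries

Encode the classical actions of the two players by $\xi,\eta\in\{1,-1\}$, with $1$ for the first row or column. Every 2×2 game has a unique representation

$$u_1=c_0+c_1\xi+c_2\eta+c_3\xi\eta,\qquad u_2=d_0+d_1\xi+d_2\eta+d_3\xi\eta .$$

**Example 1.** Matching pennies is the game $u_1=-u_2=\xi\eta$. The standard PD, with payoffs $(R,S,T,P)=(3,0,5,1)$, is the symmetric game with $u_1=\frac14(9-3\xi+7\eta-\xi\eta)$.

Let $X,Y,Z$ be the Pauli matrices. Fix $\gamma\in[0,\pi/2]$ and put

$$s=\sin\gamma,\qquad k=\cos\gamma,\qquad J=\exp\left(\tfrac{i\gamma}{2}X\otimes X\right).$$

The papers [6–8] use $\gamma=\pi/2$. Strategies are the operators

$$U(\theta,\alpha,\beta)=\begin{pmatrix}e^{i\alpha}\cos\frac\theta2& ie^{i\beta}\sin\frac\theta2\\ ie^{-i\beta}\sin\frac\theta2& e^{-i\alpha}\cos\frac\theta2\end{pmatrix},\qquad \theta\in[0,\pi],$$

identified up to sign. The classical strategies are $I$ and $iX$. A profile $(U,V)$ produces the state $J^\dagger(U\otimes V)J|00\rangle$, and measuring $Z$ on each qubit gives $(\xi,\eta)$. We call

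$$g(U,V)=(g_1,g_2,g_3)=(\mathbb E\xi,\ \mathbb E\eta,\ \mathbb E\xi\eta)$$

the *outcome*. The payoffs are $c_0+\sum c_jg_j$ and $d_0+\sum d_jg_j$. Throughout, NE means pure NE. It is *strict* if every unilateral deviation lowers the deviator's payoff.

**Definition 1.** An *extension* is a pair $(S_1,S_2)$ of finite strategy sets, each containing $I$ and $iX$. When $S_1=S_2=S$, we speak of the *common set* $S$. An extension is *solvable* if it gives every 2×2 game a NE. It is *strictly solvable* if it gives a strict NE to a dense set of 2×2 games.

The games for which a given profile is a NE form a closed set, and there are finitely many profiles. Hence a strictly solvable extension is solvable.

Let $\varphi U=-iXU$. This is the map $U(\theta,\alpha,\beta)\mapsto U(\pi-\theta,2\pi-\beta,\pi-\alpha)$ of [7]. The operator $J$ commutes with $X\otimes I$, with $I\otimes X$ and with the exchange of the qubits. Thus, if $g(U,V)=(g_1,g_2,g_3)$, then

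$$g(\varphi U,V)=(-g_1,g_2,-g_3),\quad g(U,\varphi V)=(g_1,-g_2,-g_3),\quad g(V,U)=(g_2,g_1,g_3).\tag{1}$$

In particular, an extension whose sets are closed under $\varphi$ is *isomorphism-invariant*: swapping the rows or columns of the classical game only relabels the strategies of the extended game.

**Definition 2.** Given a common set $S$, write $U\sim U'$ if $g(U,V)=g(U',V)$ for all $V\in S$. The set is *permissible* if, for every $U\in S$, the strategy $\varphi U$ is equivalent to a member of $S$.

This is the criterion of [7, Proposition 2], from which the classes $A$–$E$ were derived. We apply it at every $\gamma$.

The strategies with $\theta=\pi/2$ will be central. Write

$$H(\mu,\nu)=U\left(\tfrac\pi2,\tfrac{\mu+\nu}2,\tfrac{\mu-\nu}2\right),$$

and attach to this strategy the numbers

$$a=\sin\mu,\qquad b=\cos\mu,\qquad h=-sa\sin\nu,\qquad q=k^2+s^2b\cos\nu .$$

Primes mark the parameters of player 2. Since $\varphi H(\mu,\nu)=H(\pi-\mu,\nu+\pi)$, the map $\varphi$ preserves $a,q$ and negates $b,h$.

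**Proposition 1.** *For every strategy, $g_3(I,U(\theta,\alpha,\beta))=\cos\theta$. If $U=H(\mu,\nu)$, $V=H(\mu',\nu')$ and $\chi=\sin(\nu+\nu')$, then*

$$\begin{gathered}g(U,V)=\left(sba'-s^2\chi ab',\ \ sab'-s^2\chi ba',\ \ -s\chi\right),\\ g(I,V)=(q',sh',0),\qquad g(U,I)=(sh,q,0).\end{gathered}\tag{2}$$

*Proof.* For $v\in\mathbb R^3$ put $\hat v=v_1X+v_2Y+v_3Z$. In the state $J|00\rangle$, both $\hat v\otimes I$ and $I\otimes\hat v$ have mean $kv_3$. The operator $\hat v\otimes\hat w$ has mean

$$\langle v,w\rangle=s(v_1w_2+v_2w_1)+v_3w_3 .$$

Moreover, $J(Z\otimes I)J^\dagger=kZ\otimes I+sY\otimes X$, and $J$ commutes with $Z\otimes Z$. Define $x,y,z$ by $U^\dagger XU=\hat x$, $U^\dagger YU=\hat y$ and $U^\dagger ZU=\hat z$, and define $x',y',z'$ likewise for $V$. Then

$$g(U,V)=\left(k^2z_3+s\langle y,x'\rangle,\ \ k^2z_3'+s\langle x,y'\rangle,\ \ \langle z,z'\rangle\right).$$

For $U=I$ the vectors $x,y,z$ form the standard basis. The factorization $U(\theta,\alpha,\beta)=e^{i(\alpha+\beta)Z/2}e^{i\theta X/2}e^{i(\alpha-\beta)Z/2}$ gives $z_3=\cos\theta$. For $H(\mu,\nu)$ it gives

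$$x=(b\cos\nu,\,b\sin\nu,\,a),\quad y=(-a\cos\nu,\,-a\sin\nu,\,b),\quad z=(\sin\nu,\,-\cos\nu,\,0).$$

Substitution proves the claims. ∎

Call $U$ *flat* if $g(U,I)=g(U,U)=0$. By (1), the set $\{I,iX,U\}$ is then permissible, and $(U,U)$ is a NE of every game in this extension. The added strategies of class $B$ are flat.

**Corollary 1.** *A flat strategy can exist only if $\gamma\in\{\pi/4,\pi/2\}$.*

*Proof.* A flat strategy has $\theta=\pi/2$ and $q=0$, so $s>0$. By (2), $\sin2\nu=0$ and $ab=0$. Hence $k^2/s^2=|b\cos\nu|\in\{0,1\}$. ∎

## 3 Reduction to a planar game

Let $(S_1,S_2)$ be solvable. The NE of matching pennies are saddle points of $g_3$, so they form a nonempty product $K_1\times K_2$. Here $K_j$ is the set of optimal pure strategies of player $j$, which we call the *core*.

At a saddle point $(U,V)$, the deviations to classical strategies give

$$|\cos\theta'|\le g_3(U,V)\le-|\cos\theta| .$$

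Thus the value is $0$, all core strategies have the form $H(\mu,\nu)$, and $s\chi=0$ on $K_1\times K_2$. For $U\in K_1$ and $V\in K_2$, the following profiles all have $g_3=0$:

$$\begin{array}{c|ccc}\text{profile}&(U,V)&(I\text{ or }iX,\ V)&(U,\ I\text{ or }iX)\\ \hline (g_1,g_2)&(sba',\ sab')&(\pm q',\ sh')&(sh,\ \pm q)\end{array}\tag{3}$$

If $s>0$, then $\nu+\nu'\in\pi\mathbb Z$ on $K_1\times K_2$. The number $r=s|\sin\nu|$ is therefore the same for all core strategies of both players, and

$$|h|=r|a|,\qquad |h'|=r|a'|.\tag{4}$$

A *preference* will be either a linear function $f$ of $(g_1,g_2)$ or a lexicographic order $[f,f']$. The latter maximizes $f$ and breaks ties by a linearly independent function $f'$.

Given a preference for each player, a *reduced equilibrium* is a profile in $K_1\times K_2$ from which neither player $j$ gains by moving within $K_j\cup\{I,iX\}$. It is *strict* if every such move is a loss.

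**Proposition 2.** *A solvable extension has a reduced equilibrium for every pair of preferences. A strictly solvable extension has a strict reduced equilibrium for every pair of lexicographic preferences.*

*Proof.* There are finitely many outcomes. On them, a lexicographic order $[f,f']$ is induced by all linear functions in a neighbourhood of $f+\delta f'$, for small $\delta>0$. Let $f_1,f_2$ be linear functions inducing the given preferences, and consider the games

$$u_1=c_0+c_3g_3+\varepsilon f_1,\qquad u_2=d_0+d_3g_3+\varepsilon f_2,$$

with $c_3$ near $1$, $d_3$ near $-1$ and $\varepsilon>0$ small. A profile that is not a NE of matching pennies is not a NE of any sufficiently close game. Hence all NE of these games lie in $K_1\times K_2$. Since $g_3$ vanishes on the profiles in (3), these NE are reduced equilibria.

For lexicographic preferences, the games above include a nonempty open set. If the extension is strictly solvable, one of them has a strict NE. ∎

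## 4 Nash equilibria of finite quantum extensions

Besides $\pi/4$, two angles will appear:

$$\gamma_1=\arcsin\frac{\sqrt{17}-1}{4}\approx51.33^\circ,\qquad \gamma_2=\arccos\frac{\sqrt5-1}{2}\approx51.83^\circ .$$

The inequality $\gamma\ge\gamma_1$ is equivalent to $s\ge2k^2$, and $\gamma\ge\gamma_2$ is equivalent to $s^2\ge k$.

### 4.1 Solvable extensions

**Theorem 1.** *A solvable extension exists if and only if $\gamma\ge\pi/4$. The least size of a solvable common set is three for $\gamma\in\{\pi/4,\pi/2\}$ and four for $\pi/4<\gamma<\pi/2$. These sizes are attained by isomorphism-invariant sets.*

*Proof.* In a solvable extension, take a reduced equilibrium for the preferences $g_1+g_2$ and $-g_1-g_2$. By (3),

$$q'+sh'\le g_1+g_2\le sh-q .$$

Therefore

$$0\ge(q'+sh')+(q-sh)=2k^2+s^2\cos(\mu'+\nu')+s^2\cos(\mu-\nu)\ge2(k^2-s^2),$$

which gives $\gamma\ge\pi/4$.

Conversely, let $\gamma\ge\pi/4$. Choose $\nu\in[\pi/2,\pi]$ with $\cos\nu=-k^2/s^2$, and put

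$$L_\pm=H(0,\pm\nu),\qquad S=\{I,iX,L_+,L_-\},\qquad w=-s\sin2\nu\ge0 .$$

Both new strategies have $a=h=q=0$, so each gives the outcome $0$ against a classical strategy. For signs $\epsilon,\delta$,

$$g(L_\epsilon,L_\delta)=\left(0,\ 0,\ \tfrac{\epsilon+\delta}{2}\,w\right).$$

Given a game, choose the signs so that $\epsilon c_3\ge0$ and $\delta d_3\ge0$. Neither player gains by changing sign. Player 1 receives at least $c_0$ and player 2 at least $d_0$, which is what their classical deviations pay. Thus $(L_\epsilon,L_\delta)$ is a NE.

Exchanging $I$ with $iX$ for player 1, and $L_+$ with $L_-$ for both players, replaces every outcome by $(-g_1,g_2,-g_3)$. This realizes the swap of the classical rows. The swap of columns is realized symmetrically, so $S$ is isomorphism-invariant. For $\gamma\in\{\pi/4,\pi/2\}$ we have $w=0$. Then $L_+$ is flat, and the invariant set $\{I,iX,L_+\}$ suffices.

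A solvable common set needs a core strategy, so it has at least three elements. If $\{I,iX,U\}$ is solvable, then $(U,U)$ is a reduced equilibrium for all linear preferences. All outcomes in (3) must then coincide, so they vanish and $U$ is flat. Corollary 1 completes the proof. ∎

For $\pi/4<\gamma<\pi/2$ the set $S$ above is invariant but not permissible, since no member of $S$ gives $g_3=-w$ against $L_+$. Section 4.3 shows that permissibility changes the answer.

**Example 2.** Let $s^2=3/5$, so that $w=4\sqrt3/9$. In the standard PD, the profile $(L_-,L_-)$ is a NE paying each player $9/4+\sqrt3/9\approx2.44$. The equilibria of class $B$ pay $9/4$.

### 4.2 Strictly solvable extensions

When $c_3d_3<0$, the equilibrium constructed in Theorem 1 ties with the classical deviations. We first give a construction that avoids ties, and then show that every strictly solvable extension contains an instance of it.

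**Proposition 3.** *Suppose that $U=H(\mu,\nu)$ and $V=H(\mu',\nu')$ satisfy*

$$\sin(\nu+\nu')=0,\qquad h=ba',\qquad h'=ab',\tag{5}$$

$$s|ba'|\ge|q'|,\qquad s|ab'|\ge|q| .\tag{6}$$

*Then $(\{I,iX,U,\varphi U\},\{I,iX,V,\varphi V\})$ is solvable. If both inequalities in (6) are strict, it gives a strict NE to every game with $c_1d_2\ne0$.*

*Proof.* Against $V$, all four strategies of player 1 give $g_2=sab'$ and $g_3=0$, while $g_1$ takes the values $\pm q'$ and $\pm sba'$. Against $\varphi V$, only the sign of $g_2$ changes. Hence one of $U,\varphi U$ is a best reply to both $V$ and $\varphi V$. It is the only best reply if $c_1\neq0$ and $s|ba'|>|q'|$. The same argument applies to player 2. ∎

**Proposition 4.** *In a strictly solvable extension, $K_1=\{U,\varphi U\}$ and $K_2=\{V,\varphi V\}$, where $U,V$ satisfy (5) and both inequalities in (6) are strict.*

*Proof.* By Theorem 1, $s>0$. In this proof, "equilibrium" means a strict reduced equilibrium, as supplied by Proposition 2. The letters $\sigma,\sigma',\rho$ denote signs.

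*Step 1: $a$ has a constant nonzero sign on $K_1$, and so does $a'$ on $K_2$.*

Suppose that $\min a\le0\le\max a$ on $K_1$. Consider the four pairs of preferences $[\sigma g_2,g_1]$, $[-\sigma g_2,\rho g_1]$. In equilibrium $\sigma g_2\ge0$, since player 1 can secure this within $K_1$. The classical deviations of player 2 give $-\sigma g_2\ge|q|$. Thus $ab'=q=0$. The classical deviations of the two players now give

$$\sigma h'\le0,\qquad \rho(g_1-sh)>0.\tag{7}$$

If $r=0$, then $h=h'=0$, and strictness for player 1 gives $g_1>|q'|$. This contradicts (7) for $\rho=-1$. Hence $r>0$.

If $b'=0$, then $a'=\pm1$. If $a=0$, then $h=0$, so $\rho ba'>0$ by (7). In that case all strategies in $K_2$ give $g_2=0$ against $U$, so $V$ maximizes $\rho ba'$. In both cases $a'$ is nonzero and is an extreme value on $K_2$. No other member of $K_2$ has the same $a'$, because it would give the same outcome against $U$. Consequently, at most two strategies $V$ occur in the equilibria under consideration.

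By (4) and (7), $\sigma h'<0$, so no $V$ occurs for both values of $\sigma$. Therefore $\sigma$ determines $V$. It also determines $U$, which is the unique best reply to $V$. The same profile thus satisfies (7) for both values of $\rho$, which is impossible. The claim for $K_2$ follows by symmetry.

*Normalization.* Steps 2 and 3 use only (3) and (4). Negating all $a$ and $h'$, or all $b'$ and $h'$, amounts to negating $g_2$. Negating all $a'$ and $h$, or all $b$ and $h$, amounts to negating $g_1$. These changes preserve the family of lexicographic preferences, as well as the identities $h=ba'$ and $h'=ab'$. We may therefore assume in these two steps that

$$a>0,\qquad a'>0,\qquad \max b=\max|b|,\qquad \max b'=\max|b'| .$$

*Step 2: $(\max|b|)(\max|b'|)\le r^2$.*

Give player 2 the preference $[\pm g_2,g_1]$. Her best replies in $K_2$ to any core strategy are the maximizers of $\pm b'$. They all have the same $a'$, so strictness implies that there is only one. Denote it by $V_\pm$, and its parameters by $a'_\pm,b'_\pm,h'_\pm$. She plays it in equilibrium whatever player 1 prefers, and her classical deviations give $\pm b'_\pm\ge0$.

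Now give player 1 each of the preferences $[\sigma g_2,g_1]$. His classical deviations show that

$$h'_\pm\ \text{ lies between }\ (\min a)\,b'_\pm\ \text{ and }\ (\max a)\,b'_\pm .\tag{8}$$

If $r=0$, this gives $b'_+=b'_-=0$, so $K_2$ is a singleton. The equilibrium then depends on player 1's preference alone, and it cannot be strict for both a preference of player 2 and its reverse. Hence $r>0$, and (8) gives $b'_-<0<b'_+$.

Define $U_\pm$ in the same way. By the normalization, $a_+=\min a$ and $a'_+=\min a'$. From (8) and its counterpart for player 1,

$$a_+b'_+\le ra'_+,\qquad a'_+b_+\le ra_+ .$$

Multiplying gives $b_+b'_+\le r^2$.

*Step 3: $(\min|b|)(\min|b'|)\ge r^2$.*

Let $U_0\in K_1$ maximize $a$, with ties broken in favour of larger $b$. Define $V_0$ likewise. Then $|b_0|=\min|b|$ and $|b'_0|=\min|b'|$. Call the pair of preferences $[\sigma g_2,g_1]$, $[\sigma'g_1,g_2]$ the game $(\sigma,\sigma')$. Its equilibria satisfy

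$$U=\begin{cases}U_0&\text{if }\sigma b'>0,\\U_+&\text{otherwise,}\end{cases}\qquad V=\begin{cases}V_0&\text{if }\sigma' b>0,\\V_+&\text{otherwise.}\end{cases}\tag{9}$$

Suppose first that $b_0\le0$ and $b'_0\le0$. For $\sigma=+1$, the only candidates are $(U_0,V_+)$ and $(U_+,V_0)$. In the game $(+,-)$, rule (9) excludes the second and forces $b_0=0$. Then $g_1=0$, so the classical deviations of player 2 give $h_0\ge0$. By (4), $h_0>0$. Symmetrically, $b'_0=0$ and $h'_0>0$. In the game $(+,+)$, a classical deviation now benefits player 2 at $(U_0,V_+)$ and player 1 at $(U_+,V_0)$. This leaves no equilibrium, a contradiction.

By symmetry we may therefore assume that $b'_0>0$. Then $b'>0$ in every equilibrium, so $U=U_0$ when $\sigma=+1$ and $U=U_+$ when $\sigma=-1$. The classical deviations of player 2 in the games $(+,+)$ and $(+,-)$ place $h_0$ between $b_0\min a'$ and $b_0\max a'$. Hence

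$$ra_0\le|b_0|\,a'_0 ,$$

and in particular $b_0\ne0$.

By (9), player 2 uses $V_0$ in both of the games $(+,\operatorname{sgn}b_0)$ and $(-,+)$. The classical deviations of player 1 in these games place $h'_0$ between $b'_0\min a$ and $b'_0\max a$. Hence

$$ra'_0\le b'_0\,a_0 .$$

Multiplying the last two displayed inequalities gives $r^2\le|b_0|b'_0$.

*Step 4: conclusion.*

Steps 2 and 3 show that $|b|$ and $|b'|$ are constant on the cores. So are $a$ and $a'$. It follows that $K_1=\{U_+,U_-\}$ and $K_2=\{V_+,V_-\}$, and (8) and its counterpart give (5).

Return to the original signs. The strategies $U_\pm$ have equal $a$, opposite $b$ and opposite nonzero $h$. Their angles $\nu$ agree modulo $\pi$, so they differ by $\pi$ modulo $2\pi$. Thus $U_-=\varphi U_+$, and likewise $V_-=\varphi V_+$.

Finally, take the preferences $[g_1,g_2]$ and $[g_2,g_1]$. By (5), a classical deviation of player 1 leaves $g_2$ unchanged, and one of player 2 leaves $g_1$ unchanged. Strictness therefore gives $g_1>|q'|$ and $g_2>|q|$. ∎

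**Theorem 2.** *A strictly solvable extension exists if and only if $\gamma_2<\gamma<\pi/2$. In this range the permissible set*

$$S_W=\{I,iX,W,\varphi W\},\qquad W=U\left(\tfrac\pi2,\,-\tfrac\gamma2,\,\tfrac{\pi-\gamma}2\right),$$

*gives a strict NE to every game with $c_1d_2\neq0$. Every strictly solvable extension contains a strictly solvable, isomorphism-invariant extension with four strategies per player.*

*Proof.* The last statement follows from Propositions 3 and 4.

The strategy $W=H(\pi/2-\gamma,-\pi/2)$ has $a=k$, $b=s$, $h=sk$ and $q=k^2$. For $U=V=W$, condition (5) holds and (6) reads $s^2k\ge k^2$. This inequality is strict exactly when $\gamma_2<\gamma<\pi/2$, which proves sufficiency.

For necessity, take $U,V$ from Proposition 4. The strict inequalities show that $a,b,a',b'$ are nonzero. By (4) and (5), $r=|ba'/a|=|ab'/a'|$. Hence

$$\frac{|b|}{1-b^2}=\frac{|b'|}{1-b'^2},\qquad\text{and so}\qquad |b|=|b'|=r .$$

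Multiplying the identities for $h$ and $h'$ in (5) gives $bb'=s^2\sin\nu\sin\nu'$. Since $\nu+\nu'\in\pi\mathbb Z$,

$$(b\cos\nu)(b'\cos\nu')=-\tfrac14s^2\sin^22\nu\le0 .$$

Exchanging the players if necessary, assume that $b\cos\nu\ge0$. Put $\ell=s|\cos\nu|$. Then $q=k^2+sr\ell$ and $a^2=1-r^2=k^2+\ell^2$. The inequality $s|ab'|>q$ becomes

$$sr(|a|-\ell)>k^2=(|a|-\ell)(|a|+\ell).$$

This forces $|a|>\ell$, that is, $k>0$. Dividing by $|a|-\ell$ gives $s^2\ge sr>|a|+\ell\ge k$. Thus $\gamma_2<\gamma<\pi/2$. ∎

**Example 3.** For $\gamma=\pi/3$, the extension $S_W$ of the standard PD is the symmetric game in which player 1 has the payoff matrix

$$\frac1{32}\begin{pmatrix}96&0&87&45\\160&32&99&57\\77&49&84&42\\95&67&102&60\end{pmatrix}.$$

Its only NE is the strict equilibrium $(\varphi W,\varphi W)$, which pays each player $15/8$.

### 4.3 Permissible extensions

Let $S$ be permissible and put $\bar S=S\cup\varphi S$. By (1), strategies that are equivalent against $S$ remain equivalent against $\bar S$. Passing to $\bar S$ therefore only duplicates rows and columns, and does not affect solvability.

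Suppose that $\bar S$ is solvable, so that $s>0$. By (1), both of its cores equal

$$K=\{U\in\bar S:\ g_3(U,V)=0\text{ for all }V\in\bar S\},$$

and $K$ is closed under $\varphi$. The deviation to $\varphi U$ shows that $g_1\ge0$ in a reduced equilibrium whenever player 1 prefers larger $g_1$ at fixed $g_2$. The same holds for player 2 and $g_2$. We call this the *sign rule*.

**Proposition 5.** *If $S$ is permissible and solvable, then either $K$ contains a flat strategy, or $\cos\nu=0$ throughout $K$ and $\gamma\ge\gamma_1$.*

*Proof.* For $U\in K$, the equation $g_3(U,U)=0$ gives $\sin2\nu=0$. Since $|\sin\nu|$ is constant on $K$, there are two cases.

If $\sin\nu=0$ on $K$, then $h=0$ on $K$. The preferences $g_1-2g_2$ and $g_2-2g_1$ give a reduced equilibrium with

$$g_1,g_2\ge0,\qquad g_1-2g_2\ge|q'|,\qquad g_2-2g_1\ge|q| .$$

Adding the last two inequalities shows that $g_1=g_2=q=q'=0$. Then $|b|=|b'|=k^2/s^2$, so $|ab|=|ab'|=0$. Hence $U$ is flat.

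If $\cos\nu=0$ on $K$, then $q=k^2$ and $r=s$. The preferences $g_1$ and $g_2$ give a reduced equilibrium with

$$sba'\ge k^2,\qquad sab'\ge k^2 .\tag{10}$$

As $ba'+ab'\le1$, we obtain $s\ge2k^2$. ∎

For $\tau\in[0,\pi]$ and signs $\epsilon,\delta$, define

$$W_{\epsilon\delta}=H\left(\tfrac\pi2-\epsilon\tau,\ -\delta\tfrac\pi2\right),\qquad F_\tau=\{I,iX,W_{++},W_{+-},W_{-+},W_{--}\}.$$

This set is permissible, since $\varphi W_{\epsilon\delta}=W_{-\epsilon,-\delta}$.

**Proposition 6.** *The set $F_\tau$ is solvable provided that $s|\sin\tau\cos\tau|\ge k^2$ and $\sin\tau\le s$.*

*Proof.* The strategy $W_{\epsilon\delta}$ has $a=\cos\tau$, $b=\epsilon\sin\tau$, $h=\delta s\cos\tau$ and $q=k^2$. Put $\kappa=s|\sin\tau\cos\tau|$.

Player 1 chooses $\epsilon$ so that $c_1g_1\ge0$, and $\delta$ so that $d_1h\le0$. Player 2 chooses her signs so that $d_2g_2\ge0$ and $c_2h'\le0$. Player 1 then receives at least $c_0+\kappa|c_1|-\kappa|c_2|$. A move to another $W_{\epsilon\delta}$ can only negate $g_1$, which does not help him. A classical deviation pays at most

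$$c_0+k^2|c_1|-s^2|\cos\tau|\,|c_2| .$$

This is no better, because $k^2\le\kappa\le s^2|\cos\tau|$. The argument for player 2 is symmetric. ∎

**Theorem 3.** *A solvable permissible set exists if and only if $\gamma=\pi/4$ or $\gamma\ge\gamma_1$. Its least size is three for $\gamma\in\{\pi/4,\pi/2\}$, six for $\gamma_1\le\gamma<\gamma_2$, and four for $\gamma_2\le\gamma<\pi/2$.*

*Proof.* The restriction on $\gamma$ follows from Proposition 5 and Corollary 1. The three stated sizes are attained, respectively, by $\{I,iX,L_+\}$, by $F_{\pi/4}$ (Proposition 6) and by $S_W$ (Proposition 3). Theorem 1 gives the lower bounds three and four.

It remains to show that if $\gamma_1\le\gamma<\pi/2$ and a solvable permissible set $S$ has at most five elements, then $\gamma\ge\gamma_2$. In this range there is no flat strategy, so $\cos\nu=0$ on $K$ and some core profile satisfies (10).

The involution $\varphi$ fixes no equivalence class of $\bar S$. Indeed, if $U\sim\varphi U$, then $g_1(U,\cdot)=g_3(U,\cdot)=0$ on $\bar S$. Thus $U\in K$ and $h=0$, so $a=0$ and $|b|=1$. It follows that $a'=0$ throughout $K$, contrary to (10).

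The number of classes is therefore even. It exceeds two, because core strategies are not equivalent to classical ones, and so it equals four. Consequently $\{I,iX,U,\varphi U\}$ is solvable for any $U\in K$. Applying (10) to this set gives $s|ab|\ge k^2>0$. Replacing $U$ by $\varphi U$ if necessary, assume that $ab>0$.

For the preferences $g_1+\lambda g_2$ and $g_2$, the sign rule leaves $(U,U)$ as the only possible reduced equilibrium of this set. Hence

$$sab+\lambda sab\ge k^2+\lambda sh\qquad\text{for all }\lambda\in\mathbb R .$$

Thus $h=ab$. Since $|h|=s|a|$, we get $|b|=s$ and $|a|=k$. The inequality $s|ab|\ge k^2$ now reads $s^2\ge k$. ∎

Table 1 collects Theorems 1–3.

| $\gamma$ | Least size of a solvable common set | Least size of a solvable permissible set | Strictly solvable extension |
|---|:-:|:-:|:-:|
| $[0,\pi/4)$ | ✗ | ✗ | ✗ |
| $\pi/4$ | 3 | 3 | ✗ |
| $(\pi/4,\gamma_1)$ | 4 | ✗ | ✗ |
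| $[\gamma_1,\gamma_2)$ | 4 | 6 | ✗ |
| $\gamma_2$ | 4 | 4 | ✗ |
| $(\gamma_2,\pi/2)$ | 4 | 4 | ✓ |
| $\pi/2$ | 3 | 3 | ✗ |

*Table 1. Sizes include the two classical strategies. The mark ✗ means that no finite extension of the given kind exists, and ✓ that one does.*

### 4.4 Extensions at maximal entanglement

**Proposition 7.** *Let $\gamma=\pi/2$. Every $F_\tau$ is solvable. If $S$ is permissible and solvable, then $\bar S$ contains a flat strategy or one of the sets $F_\tau$.*

*Proof.* The first statement follows from Proposition 6. For the second, suppose that $K$ has no flat strategy. By Proposition 5, $\cos\nu=0$ on $K$. Then $a\ne0$ on $K$, since a strategy with $a=\cos\nu=0$ would be flat. If some $U\in K$ has $b=0$, then $\{I,iX,U,\varphi U\}$ is $F_0$ or $F_\pi$. Assume therefore that $ab\neq0$ on $K$.

For the preferences $g_1$ and $-g_1$, the sign rule gives $ba'>0$, and player 2 minimizes this number. Hence $a$ has one sign on $K$.

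Now use the preferences $[\sigma g_2,g_1]$ and $[g_1,g_2]$. By the sign rule, $b$ and $b'$ have the same sign as $a$. Thus $V$ maximizes $|a'|$, and the pair $(a',b')$ does not depend on $\sigma$. The classical deviations of player 1 give

$$h'\ge ab'>0\quad\text{for }\sigma=-1,\qquad h'\le ab'<|a'|=|h'|\quad\text{for }\sigma=+1 .$$

So $K$ contains two strategies with the same $(a',b')$ and opposite $h'$. Together with their images under $\varphi$ and the classical strategies, they form $F_\tau$ with $\cos\tau=a'$. ∎

The classes $C$, $D$ and $E$ in [8, Section 3] depend on a parameter $t=\cos^2(\theta_1/2)$.

**Corollary 2.** *Among the extensions $A$–$E$ of [8], the solvable ones are exactly $B$ and, for $t=1/2$, the extensions $C$, $E_1$ and $E_2$.*

*Proof.* Class $A$ has no strategy with $\theta=\pi/2$, and neither do $C,D,E$ for $t\neq1/2$. These extensions fail already for matching pennies.

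Let $t=1/2$. The matrices $D_1,D_2$ give $|g_2(U,I)|=1$ for both added strategies. Such a strategy is not flat and has $\cos\nu\ne0$, so Proposition 5 excludes solvability. The matrix $C$ equals $B$, whose added strategies are flat. In $E_1$ and $E_2$, the added strategies have $g(I,U)=(0,\pm1,0)$ and give the outcome $0$ against added strategies. Up to their order, this is the matrix of $F_0$, which is solvable. ∎

## 5 Conclusions

Finitely many unitary strategies can guarantee a pure equilibrium in every 2×2 game precisely when $\gamma\ge\pi/4$, and four strategies per player then suffice. More entanglement is not always better. Strict equilibria can be guaranteed for a dense set of games above the golden-ratio angle $\gamma_2$, but not at maximal entanglement. Solvable permissible sets exist at $\pi/4$, disappear immediately above it, and return at $\gamma_1$.

These results concern existence, and the guaranteed equilibria need not be Pareto optimal. We have not determined whether countably many strategies can suffice for $0<\gamma<\pi/4$, or what the thresholds become with more than two players.
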